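\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large Approximating the Ridesharing with Profit Constraint Problem\\[1mm] When the Target Has Slack}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:}
The ridesharing with profit constraint (RPC) problem asks for disjoint matches, each with one driver and at most $\lambda$ passengers, that serve as many passengers as possible and earn at least a target $c$. For the variant RPC+, in which profits are non-negative, Gu and Liang give the ratio $\frac{2}{3\lambda}$ for a range of targets bounded by the profit of the greedy solution. We consider targets $c\le(1-\delta)W$, where $W$ is the profit of the greedy solution or of any other given solution. For $0<\delta\le\frac14$, $\varepsilon>0$ and every sufficiently large fixed $\lambda$, we give a $\frac{2+2\delta-\varepsilon}{\lambda}$-approximation algorithm for RPC+. We prove that $\frac{2+2\delta+\varepsilon}{\lambda}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For larger $\delta$ our ratio keeps growing, up to $\frac{4-\varepsilon}{\lambda}$ at $\delta=1$. For every fixed $\lambda\ge2$, a simpler algorithm beats $\frac{2}{3\lambda}$ once $\delta\ge\frac1{\lambda+2}$, and attains $\frac{2}{3\lambda}$ on a wider range of targets than before. Started from the greedy solution, it also has ratio $\Omega(\delta/\lambda)$ for fixed $\delta$ when negative profits are allowed. Some slack is necessary: beating $\frac{2}{3\lambda}$ on the entire range of Gu and Liang is NP-hard.

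\section{Introduction}

A ridesharing operator wants to fill seats, but it also has to earn enough for its drivers. Gu and Liang~\cite{GL} combine the two goals in the following problem.
\begin{itemize}
\item We are given a list of feasible matches. Each has one driver, between $1$ and $\lambda$ passengers, and a profit. The \emph{Ridesharing with Profit Constraint} (\textbf{RPC}) problem is to choose disjoint matches of total profit at least $c$ that serve the largest number of passengers. In the variant \textbf{RPC+}, only matches of non-negative profit may be chosen.
\end{itemize}
The case $\lambda=1$ is solvable in polynomial time, while for $\lambda\ge2$ even feasibility is NP-hard~\cite{GL}. The target therefore has to be tied to a solution that can be computed. Gu and Liang use the solution $M'$ that picks matches greedily by their profit $w$. Let $A$ be the set of single-passenger matches of $M'$. Their main theorem gives the ratio $\frac1{2\lambda}$ for RPC+ when $c\le w(M')$, and the ratio $\frac2{3\lambda}$ when
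\begin{equation}\label{eq:GL}
c\le w(M')-\frac{\lambda-1}{\lambda+1}\,w(A).
\end{equation}
They leave the case of negative profits open. We know of no later improvement.

Without the target, RPC is a case of weighted $(\lambda+1)$-set packing. For that problem, the local search algorithms of Chandra and Halld\'orsson~\cite{CH} and Berman~\cite{Be} were followed by a long series of improvements. Recently, Hajiaghayi and Mittal~\cite{HM} and Hu et al.~\cite{Hu} reached the ratio $(4-o(1))/\lambda$ and proved it optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This settles RPC+ asymptotically for $c=0$, but the packing found may earn no profit at all. Our results show that the constant $4$ cannot be kept when a constant fraction of a given profit must be retained.

We allow any solution $M_0$, called the \emph{seed}, in place of $M'$. For $0\le\delta\le1$, we say that the target has \emph{slack} $\delta$ if $c\le(1-\delta)w(M_0)$. The seed may have maximum profit, so such a target may be close to the largest feasible one. Define
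\[
\rho(\delta)=\begin{cases}2+2\delta, & 0\le\delta\le\frac14,\\[1mm] 2+\dfrac{2}{5-4\delta}, & \frac14\le\delta\le1.\end{cases}
\]
Our contributions are the following. All algorithms are deterministic and run in polynomial time for fixed $\lambda$, $\delta$ and $\varepsilon$.
\begin{enumerate}
\item For every $\delta\in(0,1]$, $\varepsilon>0$ and sufficiently large $\lambda$, RPC+ with slack $\delta$ has a $\frac{\rho(\delta)-\varepsilon}{\lambda}$-approximation (Theorem~\ref{thm:main}). For small $\varepsilon$ this is more than three times $\frac2{3\lambda}$.
\item For sufficiently large $\lambda$, the ratio $\frac{2+2\delta+\varepsilon}{\lambda}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for the greedy seed (Theorem~\ref{thm:hard}). Thus $\rho(\delta)$ is the optimal constant for $0<\delta\le\frac14$. For larger $\delta$ it is within $15\%$ of optimal.
\item For every $\lambda\ge2$, RPC+ with slack $\delta$ can be approximated within
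\begin{equation}\label{eq:small}
\frac{2}{\lambda+2}-\Big(\frac{2}{\lambda+2}-\frac1{2\lambda}\Big)\exp\Big(-\frac{(\lambda+2)\delta}{2}\Big)-\varepsilon .
\end{equation}
For small $\varepsilon$ this exceeds $\frac2{3\lambda}$ whenever $\delta\ge\frac1{\lambda+2}$. We also obtain the ratio $\frac2{3\lambda}$ with the coefficient $\frac{\lambda-1}{\lambda+1}$ in~\eqref{eq:GL} lowered to $\frac1{\lambda+2}$ (Theorem~\ref{thm:swap}). Beating $\frac2{3\lambda}$ for all targets in~\eqref{eq:GL} is NP-hard (Theorem~\ref{thm:zero}).
\item For RPC with negative profits and slack $\delta$ with respect to $M'$, we obtain the ratio $\frac{2}{\lambda+2}(1-\exp(-\delta/2))-\varepsilon$. For fixed $\delta>0$ and large $\lambda$, this is optimal up to an absolute constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}

The main algorithm first gives up a negligible part of the profit. After this, almost every useful match conflicts with at least two matches of the current solution. It then releases a random $\delta$-fraction of that solution. A match with two conflicts becomes available with probability only $\delta^2$. However, it then competes with only a $\delta$-fraction of its former neighbors, and a rounding procedure sensitive to this recovers a factor $1/\delta$. The rounding method and the set gadget in our reduction come from~\cite{HM}. We prove the versions that we need.

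Section~\ref{sec:pre} gives the definitions and treats targets without slack. Section~\ref{sec:swap} presents the algorithm for every $\lambda$, and Section~\ref{sec:main} the algorithm for large $\lambda$. Section~\ref{sec:hard} proves inapproximability, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

We use the hypergraph formulation of~\cite{GL}, and our hardness results refer to this formulation. The vertices of the hypergraph $H$ are the drivers and the passengers. An edge $e$ consists of one driver and $p(e)\in\{1,\dots,\lambda\}$ passengers, and has an integer profit $w(e)$. Let $w^-(e)=\max\{0,-w(e)\}$, and let $H^+$ consist of the edges with $w(e)\ge0$. Functions on edges are extended to edge sets by summation. A \emph{matching} is a set of pairwise disjoint edges. RPC is the problem
\[
\max\{p(M)\mid M\text{ is a matching in }H,\ w(M)\ge c\},
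\]
and RPC+ is the same problem in $H^+$. We write $M^*$ for an optimal solution and $\OPT=p(M^*)$.

For edge sets $M$ and $P$, let $V(M)$ be the set of vertices covered by $M$, and let $M(P)$ be the set of edges of $M$ that meet an edge of $P$. We write $M(e)$ for $M(\{e\})$. A seed $M_0$ is a matching in $H^+$, and $W=w(M_0)$. Extending the seed does not reduce the slack, so we assume that it is maximal in $H^+$. The greedy seed $M'$ is obtained by scanning $H^+$ in order of non-increasing profit.

\begin{property}\label{prop:basic}
Let $O$ be a matching in $H^+$. Then $|O|\le|V(M_0)|\le2p(M_0)$, and hence $p(O)\le2\lambda p(M_0)$. Moreover, $w(O)\le(\lambda+1)w(M')$.
\end{property}

These facts are standard. Every edge of $O$ contains a vertex of $V(M_0)$. Every edge of $O$ also meets an edge of $M'$ of at least the same profit, and each edge of $M'$ is met at most $\lambda+1$ times.

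We first show that neither ratio of~\cite{GL} can be raised on its entire range of targets.

\begin{theorem}\label{thm:zero}
Let $\lambda\ge2$ and $\varepsilon>0$. It is NP-hard to approximate RPC+ within $\frac1{2\lambda}+\varepsilon$ when $c=w(M')$, and within $\frac2{3\lambda}+\varepsilon$ when $c$ satisfies~\eqref{eq:GL}.
\end{theorem}

\begin{proof}
Take an instance of 3-dimensional matching~\cite{Ka} with parts of size $n$, and let $N=\lceil(4n+2)/\varepsilon\rceil$. Regard two parts as passengers, one of them being $\{x_1,\dots,x_n\}$, and the third as drivers. Give each triple profit $N$. With new drivers $u_i$ and new passengers $v_i,v_i'$, add edges $a_i=\{u_i,v_i,x_i\}$ of profit $2N$ for $1\le i\le n$, and $b_i=\{u_{i+1},v_i,v_i'\}$ of profit $N$ for $0\le i\le n$.

A matching that omits exactly $j<n$ of the $a_i$ contains at most $j$ triples and at most $j$ of the $b_i$, so it earns at most $2Nn$. A matching that omits all the $a_i$ can use all $n+1$ edges $b_i$. Hence the maximum profit so far is $2Nn+N$ if the triples contain a perfect matching, and $2Nn$ otherwise.

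Fix $s\in\{1,2\}$ and add $N$ disjoint stars. Each has a center edge with $s$ passengers and profit $1$. Through each of the $s+1$ vertices of the center passes a leaf edge with $\lambda$ passengers and profit $0$, whose other vertices are new. Then $M'$ consists of the $a_i$ and the centers. Set $c=w(M')=2Nn+N$.

If a perfect matching exists, all leaves can be used and $\OPT\ge N(s+1)\lambda$. Otherwise every feasible solution contains all centers, and $\OPT\le Ns+4n+2\le N(s+\varepsilon)$. The choice $s=1$ proves the first claim. For $s=2$ we have $A=\emptyset$, so~\eqref{eq:GL} holds and the second claim follows.
\end{proof}

\section{RPC+ and RPC with any capacity}\label{sec:swap}

\subsection{Algorithm}

Algorithm \textbf{RatioSwap} receives a hypergraph, a seed $M_0$ and a budget $\beta\ge0$. It repeatedly makes the exchange that gains the most passengers per unit of profit given up, in the manner of the greedy algorithm for budgeted coverage~\cite{KMN}.
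\begin{enumerate}
\item Set $M=M_0$ and mark all edges of $M$.
\item A \emph{swap} is a matching $P$ with at most $\lambda+1$ edges. Its \emph{gain} is $p(P)-p(M(P))$. Its \emph{loss} is $w^-(P)$ plus the profit of the marked edges of $M(P)$. If no swap has positive gain, output $M$. Otherwise choose a swap $P$ of positive gain with the largest ratio of gain to loss, where zero loss gives ratio $\infty$.
\item If the losses of $P$ and of all earlier swaps add up to more than $\beta$, output $M$. Otherwise replace $M(P)$ by $P$, leave the edges of $P$ unmarked, and return to Step~2.
\end{enumerate}
Every iteration increases $p(M)$, so the running time is polynomial. The output has profit at least $W-\beta$.

\subsection{Analysis of RatioSwap}

Let $\kappa=(\lambda+2)/2$. The first lemma is a claw charging argument in the style of Berman~\cite{Be}.

\begin{lemma}\label{lem:charge}
Let $M$ and $O$ be matchings, with values $u(a)\ge0$ for $a\in M$ and $v(o)\le\lambda$ for $o\in O$. Suppose that $v(P)\le u(M(P))$ for every $P\subseteq O$ with $|P|\le\lambda+1$. Then $v(O)\le u(M)+\frac\lambda2p(M)$.
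\end{lemma}

\begin{proof}
Call $a\in M$ \emph{light} if $u(a)<\lambda/2$, and \emph{heavy} otherwise. An edge $o\in O$ that meets at least two heavy edges charges $\lambda/2$ to each of two of them. Any other $o\in O$ charges $u(a)$ to each light edge $a$ that it meets. If this falls short of $v(o)$, then by the hypothesis for $\{o\}$ it meets a heavy edge $b$. This edge is unique, and $o$ charges the remainder to it. Let $P_b$ be the set of edges that charge a remainder to $b$. By the hypothesis for $P_b$, these remainders add up to at most $u(b)$.

The total charge is at least $v(O)$. An edge $a\in M$ meets at most $p(a)+1$ edges of $O$. If $a$ is light, it receives at most $(p(a)+1)u(a)$. If $a$ is heavy and $P_a=\emptyset$, it receives at most $(p(a)+1)\lambda/2$. If $a$ is heavy and $P_a\ne\emptyset$, it receives at most $u(a)$ from $P_a$ and at most $p(a)\lambda/2$ from the other edges. In each case it receives at most $u(a)+p(a)\lambda/2$.
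\end{proof}

\begin{lemma}\label{lem:decay}
Let $O$ be any matching, and let $\xi\ge0$ satisfy $\xi\,(W+w^-(O))\le\beta$. Put $\theta=\exp(-\kappa\xi)$. The output $M$ of RatioSwap satisfies
\[
p(M)\ge(1-\theta)\,p(O)/\kappa+\theta\,p(M_0)-\lambda(\lambda+1).
\]
\end{lemma}

\begin{proof}
Let $M_0,M_1,\dots,M_k$ be the successive matchings, where we also apply the swap rejected in Step~3 if there is one. That swap gains at most $\lambda(\lambda+1)$, so it suffices to prove the bound for $M_k$ without the last term. Let $G_i=p(O)-\kappa p(M_i)$ and $Z=W+w^-(O)$. If $G_k\le0$, the bound follows from $p(M_k)\ge p(M_0)$. So assume that all $G_i$ are positive.

Suppose that, for some $\mu\ge0$, every swap for $M_i$ has gain at most $\mu$ times its loss. Apply Lemma~\ref{lem:charge} with $v(o)=p(o)-\mu w^-(o)$, with $u(a)=p(a)+\mu w(a)$ for marked edges, and with $u(a)=p(a)$ for the others. This gives $G_i\le\mu Z$.

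In particular $\mu=0$ is impossible, so the algorithm ended by rejecting a swap. Let $g_i$ and $\ell_i$ be the gain and loss of the swap applied to $M_i$. Then $\sum_i\ell_i>\beta$. Also $\ell_iG_i\le g_iZ$: this is trivial if $\ell_i=0$, and otherwise we take $\mu=g_i/\ell_i$. Hence $Z>0$ and
\[
G_{i+1}=G_i-\kappa g_i\le G_i\exp(-\kappa\ell_i/Z).
\]
Therefore $G_k\le\theta G_0$, which is the required bound.
\end{proof}

\begin{theorem}\label{thm:swap}
For fixed $\lambda\ge2$ and $\varepsilon>0$, the following ratios are achievable in polynomial time.
\begin{enumerate}
\item[(a)] For RPC+ with any seed and slack $\delta$, the larger of $\frac1{2\lambda}$ and~\eqref{eq:small}.
\item[(b)] For RPC with the greedy seed and slack $\delta$, the ratio $\frac2{\lambda+2}(1-\exp(-\delta/2))-\varepsilon$.
\item[(c)] For RPC+ with $c\le w(M')-\frac{1}{\lambda+2}w(A)$, the ratio $\frac2{3\lambda}$.
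\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), run RatioSwap with $\beta=W-c$ on $H^+$ and on $H$, respectively. Also enumerate all matchings with at most $\lambda(\lambda+1)/\varepsilon$ edges, and keep the best feasible solution. Either this finds $M^*$, or the additive term in Lemma~\ref{lem:decay} is at most $\varepsilon\OPT$.

Part (a) now follows from Lemma~\ref{lem:decay} with $O=M^*$ and $\xi=\delta$, and from Property~\ref{prop:basic}. For (b), the feasibility of $M^*$ and Property~\ref{prop:basic} give $w^-(M^*)\le(\lambda+1)W-c=\lambda W+\beta$. Since $\delta W\le\beta$ and $\delta\le1$, we may take $\xi=\delta/(\lambda+2)$.

For (c), keep $M'\setminus A$. Run RatioSwap on the edges of $H^+$ that miss $M'\setminus A$, with seed $A$ and budget $w(A)/(\lambda+2)$. The seed $A$ is maximal among these edges. Let $O$ be the set of edges of $M^*$ that miss $M'\setminus A$. Since $|V(M'\setminus A)|\le\frac32p(M'\setminus A)$, we have $p(M'\setminus A)\ge\frac2{3\lambda}p(M^*\setminus O)$. Since $\kappa\le\lambda$ and $p(A)\ge p(O)/(2\lambda)$, Lemma~\ref{lem:decay} with $\theta=\exp(-1/2)$ shows that the run serves at least $0.69\,p(O)/\lambda-\lambda(\lambda+1)$ passengers. This proves (c) if $p(O)\ge C:=50\lambda^2(\lambda+1)$.

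Suppose now that $p(O)<C$ and $p(M')<\frac2{3\lambda}\OPT$. We show that a good enough solution differs from $M'$ in a number of edges bounded in terms of $\lambda$, so it can be found by enumeration. If $j$ edges of $M^*$ meet two or more edges of $M'\setminus A$, then
\[
\tfrac32p(M')<|M^*|\le C+\tfrac32(p(M')-|A|)-j .
\]
Thus $|A|<C$ and $j<C$. Let $B\subseteq M'$ consist of $A$ and all sets $M'(o)$ with $o\in M^*$ and $|M'(o)|\ge2$. There are at most $2|A|+j$ such edges $o$, so $B$ and $M^*(B)$ have bounded size.

We can replace $B$ by $M^*(B)$, and each $a\in M'\setminus B$ by $M^*(a)$, independently of one another. Making all the replacements gives $M^*$. Each $a\in M'\setminus B$ already serves its share $\frac2{3\lambda}p(M^*(a))$. Call $a$ \emph{free} if $w(M^*(a))\ge w(a)$.

If at most $p(M^*(B))$ edges are free, replace $B$ and all free edges. The result has profit at least $w(M^*)$ and has the required ratio. Otherwise choose $p(M^*(B))$ free edges, and replace those whose replacement increases the number of passengers. The profit does not decrease. Each chosen edge now contributes $\max\{p(a),p(M^*(a))\}\ge2$ passengers, which exceeds its share by at least $1$. Together they make up the share of $B$.
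\end{proof}

\section{RPC+ with large capacity}\label{sec:main}

\subsection{Rounding procedure}

Fix a set $E$ of edges. Let $N[e]$ be the set of edges of $E$ that meet $e$, including $e$ itself, and let $N[P]=\bigcup_{e\in P}N[e]$. Let $\LP(E)$ be the set of vectors $x\in\mathbb R^E$ whose restriction to each $N[e]$ is a convex combination of indicator vectors of matchings in $N[e]$. Such matchings have at most $\lambda+1$ edges, so the following is immediate.

\begin{property}\label{prop:lp}
The polytope $\LP(E)$ contains the indicator vector of every matching in $E$. It is closed under decreasing coordinates towards $0$, and we can optimize over it in polynomial time. If $x\in\LP(E)$ and $Z\subseteq N[e]$ contains no matching with more than $j$ edges, then $x(Z)\le j$.
\end{property}

We use the rounding method of Hajiaghayi and Mittal~\cite{HM}, which alternates between ascent on a quadratic potential and commitment to a small matching. Hu et al.~\cite{Hu} give a related method. We need the guarantee in terms of the actual loads $x(N[e])$, so we include a short proof. The constant $4$ is theirs.

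For a vector $y\ge0$, let $d_e=y(N[e])$. For $Z\subseteq E$, let $Q(Z)=\sum y_gy_{g'}$, where the sum is over ordered pairs $g,g'\in Z$ that meet, including $g=g'$.

\begin{lemma}\label{lem:commit}
Let $1/\eta$ be a positive integer, $J=5/\eta$ and $L=2^{J+2}/\eta$. Suppose that $y\ne0$, $Ly\in\LP(E)$, and $d_e\le1$ on the support of $y$. Then the support contains a matching $P$ with $1\le|P|\le\lambda+1$ and
\[
Q(N[P])\le\sum_{f\in P}\big(d_f^2/4+\eta\big).
\]
\end{lemma}

\begin{proof}
If some $f$ in the support has $d_f\le\eta$, then $Q(N[f])\le d_f^2\le\eta$ and we take $P=\{f\}$. Assume that there is no such $f$. Let $q(e,f)=Q(N[f]\setminus N[e])$. For each $f$,
\[
\sum_{e\in N[f]}y_e\,q(e,f)\le\sum_{g\in N[f]}y_g\cdot y(N[f]\cap N[g])\cdot y(N[f]\setminus N[g])\le\frac{d_f^3}{4}=\sum_{e\in N[f]}y_e\frac{d_f^2}4 .
\]
Multiply by $y_f$ and sum over $f$. It follows that some $e$ in the support satisfies
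\begin{equation}\label{eq:center}
\sum_{f\in N[e]}y_f\,q(e,f)\le\sum_{f\in N[e]}y_f\,d_f^2/4 .
\end{equation}
Draw a random matching $I\subseteq N[e]$ with $\Pr[f\in I]=Ly_f$ for all $f\in N[e]$. Then $\Ex|I|=Ld_e>2^{J+2}$. For $1\le j\le J$, form $P_j$ by keeping each edge of $I$ independently with probability $2^{-j}$.

Condition on $I$ and let $n(g)=|I\cap N[g]|$. A pair $(g,g')$ counted in $Q(N[P_j])$ is of at least one of three kinds.
\begin{itemize}
\item One of $g,g'$ lies in $N[e]$. These pairs contribute at most $2\sum_{g\in N[e]}y_gd_g\le2$.
\item Both lie in $N[f]\setminus N[e]$ for some $f\in P_j$. These pairs contribute at most $2^{-j}\sum_{f\in I}q(e,f)$ in expectation.
\item Two distinct edges of $P_j$ meet $g$ and $g'$, respectively. For a given pair this has probability at most $\min\{1,4^{-j}\bar n^2\}$, where $\bar n=(n(g)+n(g'))/2$.
\end{itemize}
Summing two geometric series gives $\sum_j2^j\min\{1,4^{-j}\bar n^2\}\le4\bar n$. Summing over all pairs that meet gives
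\[
\sum y_gy_{g'}\bar n=\sum_gy_gd_gn(g)\le\sum_gy_gn(g)=\sum_{f\in I}d_f\le|I| .
\]
Now take the expectation over $I$ and use~\eqref{eq:center}:
\begin{align*}
\sum_{j=1}^J2^j\,\Ex\, Q(N[P_j])&\le2^{J+2}+J\,\Ex\sum_{f\in I}\frac{d_f^2}4+4\,\Ex|I|\\
&<J\,\Ex\sum_{f\in I}\Big(\frac{d_f^2}4+\eta\Big)=\sum_{j=1}^J2^j\,\Ex\sum_{f\in P_j}\Big(\frac{d_f^2}4+\eta\Big).
\end{align*}
So some outcome of some $P_j$ satisfies the required inequality strictly, and this outcome is non-empty.
\end{proof}

\begin{lemma}\label{lem:round}
Let $1/\varepsilon$ be a positive integer. There is a number $\Lambda$, depending only on $\varepsilon$, with the following property. Suppose that $p(e)\ge\varepsilon\lambda$ for all $e\in E$, and let $z$ be a rational vector with $\Lambda z\in\LP(E)$. Then we can find in polynomial time a matching $M$ in the support of $z$ with
\[
p(M)\ge(4-\varepsilon)\Psi(z)-1,\qquad\text{where }\ \Psi(z)=\sum_{e\in E}p(e)z_e\big(2-z(N[e])\big).
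\]
\end{lemma}

\begin{proof}
Assume $E\ne\emptyset$. Let $\eta=\varepsilon^2/80$, take $L$ from Lemma~\ref{lem:commit}, and set $\Lambda=2^{1/\eta}L$ and $\Delta=\eta/(16\lambda|E|)$. Round $\sqrt{p(e)/\lambda}$ and $z_e\sqrt{p(e)/\lambda}$ down to multiples $\sigma_e$ and $b_e$ of $\Delta$. Coordinates with $b_e=0$ are fixed at $0$. For the others, define
\[
\phi_e(s)=\sigma_es-\eta\sum_{j\ge0}\max\{0,s-2^jb_e\},\qquad \Phi(y)=2\sum_e\phi_e(y_e)-Q(E).
\]
The inequality $\sqrt{p(e)p(f)}\le(p(e)+p(f))/2$ gives $\Phi(b)\ge\Psi(z)/\lambda-4|E|\Delta$.

Start with $y=b$ and $M=\emptyset$, and repeat the following two steps.
\begin{enumerate}
\item While changing one unfixed coordinate by $\pm\Delta$ keeps $y\ge0$ and increases $\Phi$, make such a change. If afterwards $y=0$, stop.
\item Find a matching $P$ as in Lemma~\ref{lem:commit} by enumeration. Add it to $M$, and fix all coordinates in $N[P]$ at $0$.
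\end{enumerate}

We check that Lemma~\ref{lem:commit} applies. After Step~1, consider a coordinate with $y_e>0$, and let $s_-$ and $s_+$ be the left and right slopes of $\phi_e$ at $y_e$. Local optimality gives $s_+-\Delta/2\le d_e\le s_-+\Delta/2$. Since $s_-$, $s_+$ and $d_e$ are multiples of $\Delta$, we get $s_+\le d_e\le s_-$. In particular $d_e\le\sigma_e\le1$. Also $s_-\ge0$, which forces $y_e\le2^{1/\eta}b_e$. Hence $Ly\le\Lambda z$, as required.

The inequality $s_+\le d_e$ further gives
\[
\phi_e(y_e)-y_ed_e\le\phi_e(y_e)-y_es_+=\eta\sum_{j\ge0:\,2^jb_e\le y_e}2^jb_e\le2\eta y_e .
\]
Since $y(N[P])\le|P|$, Step~2 decreases $\Phi$ by
\[
2\sum_{e\in N[P]}\big(\phi_e(y_e)-y_ed_e\big)+Q(N[P])\le\sum_{f\in P}\Big(\frac{\sigma_f^2}4+5\eta\Big)\le\Big(\frac14+\frac\varepsilon{16}\Big)\frac{p(P)}\lambda .
\]
The final potential is $0$, so $p(M)\ge(4-\varepsilon)\lambda\Phi(b)\ge(4-\varepsilon)\Psi(z)-1$.

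For the running time, note that $\Phi(b)\ge-|E|^2$ and that always $\Phi(y)\le\sum_e(2y_e-y_e^2)\le|E|$. Step~2 is executed at most $|E|$ times and decreases $\Phi$ by $O(|E|)$ in total. Each change in Step~1 increases $\Phi$ by at least $\Delta^2$. Thus the number of steps is polynomial.
\end{proof}

\subsection{Algorithm}

Fix $\delta\in(0,1]$ and a negative power of two $\varepsilon<\delta/8$. Let $\alpha$ be a multiple of $\varepsilon$ in $[\delta-4\varepsilon,\delta-3\varepsilon]$, and let $t=\lceil\lambda^{1/4}\rceil$. We assume that $\lambda$ is large in terms of $\delta$ and $\varepsilon$.

Algorithm \textbf{Release} first enumerates all matchings with at most $\lambda^4$ edges. It then runs the steps below for each possible value of $\OPT$ above $\lambda^4$, and returns the best feasible matching seen. We may therefore assume that $U=\OPT/\lambda$ is known and that $U\ge\lambda^3$. We may also assume $p(M_0)<4U$, since otherwise the seed is good enough.

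\begin{enumerate}
\item Split $M_0$ into three sets. The \emph{frozen} set $F$ contains the edges $a$ with $w(a)>|a|W/(\varepsilon U)$. Of the remaining edges, $T$ contains those with $p(a)<\sqrt\lambda$, and $K_0$ contains the rest. Let $E_1$ be the set of edges $e$ of $H^+$ with $p(e)\ge\varepsilon\lambda$, $F(e)=\emptyset$ and $|M_0(e)|\le1/\varepsilon$.

\item Set $K=K_0$. While $p(K)<4U$ and some matching $P\subseteq E_1$ has $|P|=t$ and $|K(P)|\le1/\varepsilon$, replace $K(P)$ by $P$. Record the final $K$ as a \emph{candidate}. If $p(K)\ge4U$, go to Step~5.

\item Let $h(e)=|K(e)|$ and $E=\{e\in E_1\mid 2\le h(e)\le1/\varepsilon\}$. Find $x\in\LP(E)$ that maximizes $\sum_ep(e)x_e$.

\item Let $S\subseteq K$ be a random set that contains each edge with probability $\alpha$, these events being $(1/\varepsilon+1)$-wise independent. Use a sample space of polynomial size~\cite{ABI}. For each outcome $S$ and each $e\in E$, let
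\[
z^S_e=\frac{x_e}{\alpha(\lambda+1)}\ \text{ if }K(e)\subseteq S,\qquad z^S_e=0\ \text{ otherwise}.
\]
Round $z^S$ to a matching $M_S$ by Lemma~\ref{lem:round}, which applies since $\alpha(\lambda+1)\ge\Lambda$. Record $Y_S=(K\setminus S)\cup M_S$ as a candidate.

\item For each candidate $Y$, delete edges of $Y\setminus M_0$ one at a time until $p(Y\setminus M_0)\le4U+\lambda$. Then form the matching $Y\cup F\cup(T\setminus T(Y))$.
\end{enumerate}

\subsection{Analysis of Release}

The notation $o(\cdot)$ refers to $\lambda\to\infty$ with $\delta$ and $\varepsilon$ fixed, uniformly over all instances. The definition of $F$ gives the following.

\begin{property}\label{prop:frozen}
We have $|V(F)|\le\varepsilon U$. Every $Z\subseteq M_0\setminus F$ satisfies $w(Z)\le|V(Z)|W/(\varepsilon U)$.
\end{property}

Call $S$ \emph{good} if $w(S\cap K_0)\le(\delta-2\varepsilon)W$.

\begin{lemma}\label{lem:profit}
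The set $S$ is good with probability $1-o(1)$. If $Y=K$, or $Y=Y_S$ with $S$ good, then Step~5 yields a feasible matching with at least $\min\{p(Y),4U\}$ passengers.
\end{lemma}

\begin{proof}
The mean of $w(S\cap K_0)$ is at most $(\delta-3\varepsilon)W$. By Property~\ref{prop:frozen} and pairwise independence, its variance is at most $(\lambda+1)W^2/(\varepsilon U)=o(1)W^2$. Chebyshev's inequality gives the first claim.

Each exchange in Step~2 increases $p(K)$ by at least $t\varepsilon\lambda-\lambda/\varepsilon\ge t\varepsilon\lambda/2$. So there are at most $8U/(t\varepsilon\lambda)+1$ exchanges. The edges removed in one exchange cover at most $(\lambda+1)/\varepsilon$ vertices. Hence $|V(K_0\setminus K)|=o(U)$.

Every candidate is a matching contained in $K_0\cup E_1$, so it misses $F$. After the deletions in Step~5, the set $Y\setminus M_0\subseteq E_1$ has at most $5U/(\varepsilon\lambda)$ edges. Each of them meets at most $1/\varepsilon$ edges of $T$, and each edge of $T$ has at most $\sqrt\lambda+1$ vertices. The edges of $Y\cap M_0$ lie in $K_0$ and miss $T$. Hence $|V(T(Y))|=o(U)$.

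An edge of $M_0$ that is missing from the result lies in $K_0\setminus K$, in $T(Y)$, or, when $Y=Y_S$, in $S\cap K_0$. By Property~\ref{prop:frozen}, these edges have total profit at most $(\delta-2\varepsilon+o(1))W\le\delta W$. So the result is feasible. Finally, if Step~5 deletes any edge, at least $4U$ passengers remain.
\end{proof}

Since $\rho(\delta)\le4$, we are done if Step~2 ends with $p(K)\ge4U$. Assume from now on that $r:=p(K)<4U$. The stopping rule of Step~2 then gives the following.

\begin{property}\label{prop:spread}
For every $B\subseteq K$ with $|B|\le1/\varepsilon$, the set $\{e\in E_1\mid K(e)\subseteq B\}$ contains no matching with $t$ edges.
\end{property}

Let $X=\sum_ep(e)x_e/\lambda$.

\begin{lemma}\label{lem:lpvalue}
We have $X\ge(1-25\varepsilon-o(1))U$ and
\begin{equation}\label{eq:hits}
0\le\sum_{e\in E}(h(e)-2)\frac{p(e)x_e}{\lambda}\le r-2X+o(U).
\end{equation}
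\end{lemma}

\begin{proof}
We bound $p(M^*\setminus E)$. By Property~\ref{prop:basic}, $|M^*|\le|V(M_0)|<8U$. So the edges of $M^*$ with $p(e)<\varepsilon\lambda$ carry at most $8\varepsilon\lambda U$ passengers. At most $\varepsilon U$ edges of $M^*$ meet $F$. Since $|V(M_0)|$ and $|V(K)|$ are below $8U$, at most $8\varepsilon U$ edges of $M^*$ have $|M_0(e)|>1/\varepsilon$, and at most $8\varepsilon U$ have $h(e)>1/\varepsilon$.

Every edge of $K$ has at least $\sqrt\lambda$ passengers, so $|K|\le4U/\sqrt\lambda$. By Property~\ref{prop:spread}, at most $t(|K|+1)=o(U)$ edges of $M^*\cap E_1$ have $h(e)\le1$. Altogether $p(M^*\setminus E)\le(25\varepsilon+o(1))\lambda U$, which proves the first claim.

By Property~\ref{prop:lp}, the edges through any one vertex have total $x$-value at most $1$. Hence $\sum_eh(e)x_e\le|V(K)|=r+|K|=r+o(U)$. Since $p(e)\le\lambda$ and $h(e)\ge2$, this gives~\eqref{eq:hits}.
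\end{proof}

\begin{lemma}\label{lem:expect}
Let $\Gamma(S)=p(K\setminus S)+4\Psi(z^S)$. Then
\[
\Ex\,\Gamma(S)\ge(2+2\alpha)X+(1-\alpha)(1-4\alpha)(r-2X)-o(U).
\]
\end{lemma}

\begin{proof}
Fix $e\in E$ and condition on $K(e)\subseteq S$, an event of probability $\alpha^{h(e)}$. By Properties~\ref{prop:lp} and~\ref{prop:spread}, the edges $f\in N[e]$ with $K(f)\subseteq K(e)$ have total $x$-value at most $t$. Any other $f\in N[e]$ meets an edge of $K\setminus K(e)$, so $K(f)\subseteq S$ has conditional probability at most $\alpha$. Since $x(N[e])\le\lambda+1$, the conditional expectation of $z^S(N[e])$ is at most
\[
\frac{t+\alpha(\lambda+1)}{\alpha(\lambda+1)}=1+o(1).
\]
Therefore
\[
\Ex\,\Psi(z^S)\ge(1-o(1))\sum_{e\in E}\alpha^{h(e)-1}\frac{p(e)x_e}{\lambda}.
\]
Bernoulli's inequality gives $\alpha^{h-1}\ge\alpha-\alpha(1-\alpha)(h-2)$ for integers $h\ge2$. By~\eqref{eq:hits}, which also shows that $X\le3U$, we get
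\[
\Ex\,\Psi(z^S)\ge\alpha X-\alpha(1-\alpha)(r-2X)-o(U).
\]
Multiply by $4$ and add $\Ex\,p(K\setminus S)=(1-\alpha)r$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1]$ and $\varepsilon>0$ there is a $\lambda_0$ such that the following holds for every fixed $\lambda\ge\lambda_0$. Given an RPC+ instance and a matching $M_0$ in $H^+$ with $c\le(1-\delta)w(M_0)$, a deterministic polynomial-time algorithm finds a matching $M$ in $H^+$ with
\[
w(M)\ge c\qquad\text{and}\qquad p(M)\ge\frac{\rho(\delta)-\varepsilon}{\lambda}\,\OPT .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, $p(Y_S)\ge(1-\varepsilon/4)\Gamma(S)-1$. We always have $\Gamma(S)\le r+8X/\alpha=O(U/\delta)$. So the sets $S$ that are not good contribute at most $o(U)$ to $\Ex\,\Gamma(S)$. Hence some good $S$ has $p(Y_S)\ge(1-\varepsilon/4)\Ex\,\Gamma(S)-o(U)$. The candidate $K$ has $r$ passengers.

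We claim that $\max\{r,\Ex\,\Gamma(S)\}\ge\rho(\alpha)X-o(U)$. For $\alpha\le\frac14$ this follows from Lemma~\ref{lem:expect}, because $r-2X\ge-o(U)$ by~\eqref{eq:hits}. For $\alpha>\frac14$, either $r\ge\rho(\alpha)X$ or $r-2X<2X/(5-4\alpha)$. In the second case, Lemma~\ref{lem:expect} gives
\[
\Ex\,\Gamma(S)+o(U)\ge\Big(2+2\alpha-\frac{2(1-\alpha)(4\alpha-1)}{5-4\alpha}\Big)X=\rho(\alpha)X .
\]

The function $\rho$ has slope at most $8$, and $\alpha\ge\delta-4\varepsilon$. By Lemmas~\ref{lem:profit} and~\ref{lem:lpvalue}, Release therefore returns a feasible matching with at least $(\rho(\delta)-O(\varepsilon)-o(1))U$ passengers. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\section{Inapproximability}\label{sec:hard}

A \emph{game} is a bipartite graph on a set of variables, with a constraint on the two labels of each edge. Its \emph{value} is the largest fraction of constraints satisfied by one labeling. We use the following result.

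\begin{theorem}[Minzer and Zheng~\cite{MZ}]\label{thm:MZ}
For every $\xi>0$, every sufficiently large power of two $\nu$ and every $\tau>0$, it is NP-hard to distinguish games with alphabet size $\nu$ and value at least $1-\tau$ from those with value at most $\nu^{-(1-\xi)}$.
\end{theorem}

We sparsify the game and encode it by sets, as in~\cite{LM,HM}. We add seed edges that block the variables, and we bound the number of satisfied constraints inside every set of unblocked variables. The encoding uses the following gadget, whose construction follows Hajiaghayi and Mittal~\cite[Lemma~10.7]{HM}.

\begin{lemma}\label{lem:gadget}
Let $m\ge1$ be an integer, $s$ a prime and $d=s^{2m}$. There are sets $G(a,i)$, indexed by at least $d^{m/2}$ labels $a$ and by $d$ positions $i$, such that $d\le|G(a,i)|\le(1+4m^2/s)d$. Two sets $G(a,i)$ and $G(a',i')$ are disjoint if and only if $a=a'$ and $i\ne i'$.
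\end{lemma}

\begin{proof}
Let $\mathbb F\subseteq\mathbb K$ be the fields with $s$ and $s^m$ elements, and let $\mathcal B$ be a basis of $\mathbb K$ over $\mathbb F$. The positions are the elements of $\mathbb K^2$. The labels are the $s^{m^2+m}$ maps $a:\mathbb K\to\mathbb K$ that are affine over $\mathbb F$. Write $\bar a(y)=a(y)-a(0)$. Consider the following additive maps from labels to $\mathbb K^2$.
\begin{enumerate}
\item $a\mapsto\theta a(x)\cdot(1,x)$, for $\theta,x\in\mathbb K$.
\item $a\mapsto(0,\theta a(x))$, for $\theta\in\mathbb K$ and $x\in\mathcal B\cup\{0\}$.
\item $a\mapsto\theta\gamma^{-1}y\cdot\big(\varphi(\bar a(y)),\ \varphi(\bar a(y))x_0-\varphi(a(x_0))y\big)$. Here $\theta\in\mathbb F$, $\gamma\in\mathcal B$, and $\varphi:\mathbb K\to\mathbb F$ is one of the $m$ coordinate functions. The element $y$ ranges over one generator of each one-dimensional $\mathbb F$-subspace, and $x_0$ over one element of each coset of $\mathbb Fy$.
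\end{enumerate}
There are $d$ maps of the first type and at most $2m^2d/s$ of each other type.

We claim that their values at any label $a\ne0$ cover $\mathbb K^2$. The second type gives all points with first coordinate $0$. Consider a point $(u,ux)$ with $u\ne0$. If $a(x)\ne0$, the first type gives it. If $a(x)=0$, then $\bar a\ne0$, so $\bar a(\gamma u)\ne0$ for some $\gamma\in\mathcal B$. Let $y$ be the chosen generator of $\mathbb F\gamma u$, and choose $\varphi$ with $\varphi(\bar a(y))\ne0$. Write $x=x_0+\zeta y$ with $\zeta\in\mathbb F$. Then $a(x_0)=-\zeta\bar a(y)$, so the third type takes the value $\theta\varphi(\bar a(y))\gamma^{-1}y\cdot(1,x)$. A suitable $\theta$ makes this $(u,ux)$.

List the maps as $L_1,L_2,\dots$, and let $G(a,i)$ consist of the pairs $(j,L_j(a)+i)$. Then $G(a,i)$ meets $G(a',i')$ exactly when $L_j(a-a')=i'-i$ for some $j$. The lemma follows from the claim.
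\end{proof}

\begin{lemma}\label{lem:reduction}
Let $0<\eta<\frac1{10}$ and let $\lambda$ be sufficiently large. There are an integer $d$ with $(1-2\eta)\lambda\le2d\le\lambda$ and a randomized polynomial-time reduction from an NP-hard problem with the following properties. Its output consists of $n$ disjoint \emph{blocking edges} and of \emph{test edges}, each of which meets a blocking edge. Every edge has between $2d$ and $\lambda$ passengers. With probability at least $\frac9{10}$:
\begin{itemize}
\item for a yes-instance, there is a matching of at least $(1-3\eta)nd$ test edges;
\item for a no-instance and every $j$, a matching with $n-j$ blocking edges has at most $2j+\eta n$ test edges.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi=\eta/16$, $\tau=\eta/20$ and $m=\lceil4/\xi\rceil+2$. By the prime number theorem, there is a prime $s$ such that $d=s^{2m}$ satisfies $(1-2\eta)\lambda\le2d\le(1-\eta)\lambda$. Choose a power of two $\nu\in[d^{2/\xi},2d^{2/\xi}]$. Then $\nu\le d^{m/2}$. Take a game from Theorem~\ref{thm:MZ}, and let $n$ be its number of constraints.

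Replace each variable by as many \emph{clones} as its degree. This gives $n$ clones on each side. Draw $\lfloor(1-\eta)nd\rfloor$ independent \emph{tests}. A test is a uniformly random constraint, applied to a uniformly random clone of each of its two variables. Delete all tests at clones that lie in more than $d$ tests. At each clone, give the remaining tests distinct positions.

Each clone $v$ gets its own copy $G_v$ of the gadget, whose elements are passengers, and $d$ further passengers $(v,i)$. Consider a test with positions $i,i'$ at clones $v,v'$. For each pair of labels $(a,a')$ that satisfies it, create a test edge with a new driver and the passengers
\[
G_v(a,i)\cup G_{v'}(a',i')\cup\{(v,i),(v',i')\}.
\]
For large $\lambda$ there are at most $\lambda$ of them. Split the $2n$ clones into pairs. For each pair $\{v,v'\}$, create a blocking edge with a new driver and all $2d$ passengers $(v,i)$ and $(v',i)$.

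\emph{Yes-instances.} Give each clone the label of its variable in a labeling of value at least $1-\tau$. At a clone of a given test, the number of other tests is binomial with mean at most $(1-\eta)d$. By Chebyshev's inequality, the test is deleted with probability at most $2/(\eta^2d)$. The expected number of deleted or violated tests is thus at most $\eta nd/10$. By Markov's inequality, with probability at least $\frac9{10}$ at least $(1-3\eta)nd$ satisfied tests remain. Their test edges for this labeling are disjoint by Lemma~\ref{lem:gadget}.

\emph{No-instances.} Fix a set $C$ of clones and a labeling of $C$, and extend the labeling to all clones. Choosing a random clone of every variable gives a random labeling of the game. Hence each test is satisfied with probability at most $\nu^{-(1-\xi)}$. Let $k=|C|+\lceil\eta n\rceil\le3n$. For large $\lambda$ we have $\binom{nd}{k}\le(3d/\eta)^k\le\nu^{\xi k}$. So the probability that some labeling of $C$ satisfies $k$ tests inside $C$ is at most
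\[
\nu^{|C|}\,\nu^{\xi k}\,\nu^{-(1-\xi)k}\le\nu^{-\eta n+6\xi n}\le\nu^{-\eta n/2}.
\]
Take a union bound over the $4^n$ sets $C$. With probability at least $\frac9{10}$, no labeling of any set $C$ satisfies more than $|C|+\eta n$ tests inside $C$.

Now consider a matching with $n-j$ blocking edges. Its test edges belong to distinct tests and use only the $2j$ unblocked clones. By Lemma~\ref{lem:gadget}, they agree on the label of each clone. So there are at most $2j+\eta n$ of them.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\delta\in[0,1]$ be rational, let $\varepsilon>0$, and let $\lambda$ be sufficiently large. Consider instances with $c=\lfloor(1-\delta)w(M')\rfloor$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $\frac{2+2\delta+\varepsilon}{\lambda}$ for RPC+, and none has ratio $\frac{4\delta+\varepsilon}{\lambda}$ for RPC.
\end{theorem}

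\begin{proof}
Apply Lemma~\ref{lem:reduction} with $\eta$ small in terms of $\varepsilon$, and assume $d\ge6/\eta$.

For RPC+, give the blocking edges profit $d$ and the test edges profit $2$. Then $M'$ is the set of blocking edges and $w(M')=nd$. For a yes-instance, the matching of test edges is feasible, so $\OPT\ge2(1-3\eta)nd^2$. For a no-instance, a feasible matching with $n-j$ blocking edges satisfies
\[
(n-j)d+2(2j+\eta n)\ge(1-\delta)nd-1 .
\]
This gives $j\le\delta n+6n/d\le(\delta+\eta)n$. The matching has at most $n+j+\eta n$ edges, so $\OPT\le(1+\delta+2\eta)n\lambda$. The quotient of the two bounds is at most $(2+2\delta+O(\eta))/\lambda$.

For RPC, give the blocking edges profit $2d$ and the test edges profit $d$, so that $w(M')=2nd$. Add $nd^2$ isolated edges, each with $\lambda$ passengers and profit $-1$. For a yes-instance, the test edges pay for at least $(1-3\eta)nd^2-2nd\ge(1-4\eta)nd^2$ isolated edges. For a no-instance, the blocking and test edges of a matching number at most $3n$ and earn at most $(2+\eta)nd$. A feasible matching then has at most $(2\delta+\eta)nd+1+3n\le(2\delta+2\eta)nd$ edges. The quotient of the resulting bounds on $\OPT$ is at most $(4\delta+O(\eta))/\lambda$.

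In both cases, an algorithm with the stated ratio would distinguish yes-instances from no-instances with probability at least $\frac9{10}$.
\end{proof}

\section{Conclusion}\label{sec:con}

The approximability of RPC+ depends on how much of the seed's profit may be given up. Without slack, the best ratio is $\frac1{2\lambda}$ unless $\mathrm P=\mathrm{NP}$. With fixed slack $0<\delta\le\frac14$, it is $(2+2\delta+o(1))/\lambda$ as $\lambda\to\infty$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For $\frac14<\delta<1$, the optimal constant lies between $2+\frac2{5-4\delta}$ and $2+2\delta$, and we have not determined it. With negative profits, a constant factor separates our two bounds. The threshold $\lambda_0$ in Theorem~\ref{thm:main} is very large, so Theorem~\ref{thm:swap} is the result that applies to the capacities of real vehicles. The optimal ratio for such capacities remains open when the slack is positive.

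\end{document}
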